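# On the Zero-Error Feedback Capacity of Semantic Channels with Input and Output Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantic channel $M_{K_1,K_2}$ of Cao, Shao and Ge may ignore a binary input that contradicts a long run of past inputs or past outputs. This paper asks how much the sender gains by observing the outputs. We determine the fixed-length zero-error feedback capacity for all memory lengths except the 25 pairs with $K_1=3$ and $5\le K_2\le 29$. In particular, we determine it for every enlightened dictator channel $M_{K_1,1}$. For $K_1\ge4$, feedback increases the zero-error capacity if and only if $K_2=1$ or $K_2\ge K_1+2$. In these cases feedback also achieves a higher rate than list decoding with lists of subexponential size, which is impossible on a discrete memoryless channel.

## I. Introduction

Zero-error capacity was introduced by Shannon [1]. Without feedback it is hard to compute, and even the pentagon channel was settled only in 1979 by Lovász [2]. With feedback, Shannon solved the problem for every discrete memoryless channel (DMC): the capacity is either zero or the logarithm of a fractional packing number. Elias [3] showed that list decoding without feedback approaches this logarithm as the list size grows. On a DMC, therefore, feedback never achieves more than long lists do.

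Ahlswede, Cai and Zhang [4] began the systematic study of zero-error capacity with memory. Their main example, the enlightened dictator channel, may overrule an input that follows $K_1-1$ copies of the opposite symbol. Binary channels with one input memory were treated in [5], [6], and a channel with one output memory in [7]. Cao, Shao and Ge [8] then added a long output memory to the dictator, obtaining the semantic channel $M_{K_1,K_2}$. They found its capacity without feedback when $K_1=1$, when $K_2\in\{2,3\}$, and when $K_1\ge K_2\ge4$. They gave bounds for the other pairs with $K_1,K_2\ge2$.

Less is known about zero-error feedback capacity in the presence of memory. Zhao and Permuter [9] characterized it for finite-state channels whose state is known at both ends. Saberi, Farokhi and Nair [10] found a formula for finite-state additive noise that is independent of the input. Neither result covers the semantic channel, whose noise is triggered by past inputs that the receiver cannot see. The channel $M_{2,1}$ is the Ising channel [11]. Elishco and Permuter [12] determined its ordinary feedback capacity, using an error-free scheme of variable length.

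*Contributions:* We study fixed-length zero-error feedback codes for the semantic channel, which to our knowledge have not been considered before. We reduce the problem to a recursive fractional matching problem on the lengths of output runs. Matching constructions and bounds then give the capacity for all $(K_1,K_2)$ except $K_1=3$, $5\le K_2\le29$ (Theorems 1, 2, 3 and 5). For $K_1\ge4$ we decide exactly when feedback helps, and we show that it then beats list decoding as well (Theorem 4). For the enlightened dictator channel, the gain from feedback is positive for all $K_1\ge4$ and is asymptotic to $(3\log e)\,8^{-K_1}$ (Corollary 1).

*Notations:* Logarithms have base 2. A run is a maximal block of equal symbols. Inequalities between vectors are entrywise, and empty sums are zero.

## II. Problem Formulation

### A. Channel with memory

Let $x_t,y_t\in\{0,1\}$ be the input and output at epoch $t$. Given $K_1,K_2\ge1$, put
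$$a\triangleq K_1-1,\qquad m\triangleq K_2-2,$$
except that $a\triangleq\infty$ if $K_1=1$ and $m\triangleq\infty$ if $K_2=1$. The semantic channel $M_{K_1,K_2}$ draws $y_t$ uniformly from $\{0,1\}$ if at least one of the following rules applies:

- (a) $t>a$ and $x_t\ne x_{t-1}=\dots=x_{t-a}$;
- (b) $t>m+1$ and $x_t\ne y_{t-1}=\dots=y_{t-m-1}$.

Otherwise $y_t=x_t$. Thus $K_i=1$ switches off the corresponding rule, as in [8]. We will use the observation from [8] that an output run longer than $m$ can continue forever, whatever is sent.

In the interpretation of [8], Alice sends reports and Bob may dismiss a surprising one. With feedback, Alice learns whether he did so before she chooses her next report.

### B. Zero-error feedback capacity

**Definition 1 (zero-error feedback codes).** A feedback code of length $n$ assigns to each message $w$ a strategy $x_t=f_t(w,y_1,\dots,y_{t-1})$, $1\le t\le n$. It is *zero-error* if no output sequence has positive probability under two different messages.

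**Definition 2 (capacities).** Let $N_n$ be the largest number of messages in such a code. The *zero-error feedback capacity* is
$$C_{\rm fb}(M_{K_1,K_2})\triangleq\limsup_{n\to\infty}\frac1n\log N_n .$$
The zero-error capacity $C$ is defined in the same way for strategies that ignore the outputs. The *list capacity* $C_{\rm list}$ is the supremum of the asymptotic rates of codes without feedback in which every output can arise from at most $2^{o(n)}$ codewords.

Clearly $C\le C_{\rm fb}$ and $C\le C_{\rm list}$. Increasing $m$ only removes possible outputs, so $C_{\rm fb}$ is nondecreasing in $m$.

## III. Main Results

We first prove three general lemmas. We then treat the elementary cases, the $K_1\ge4$ case, and the $K_1=3$ case.

A *boundary* is an epoch at which an output run starts. Consider a message that is consistent with the outputs up to a boundary. It has *type* $j\in\{1,2\}$ if its latest input equals the latest output and its current input run has length exactly $j$. At epoch 1 every consistent message has type 1. Up to complementing all symbols, the future behavior of the channel depends only on the type.

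If the new output run turns out to have length $\ell$, we say that the output takes *exit* $\ell$. The next boundary then comes $\ell$ epochs later.

Suppose that the new run consists of zeros, and number its positions $1,2,\dots$. The following *moves* are *available* to type $j$, provided that their exits lie in $[1,m]$.

- The *single* $\{\ell\}$, for $\ell\le a-j$: send 0 up to position $\ell$, and then send 1.
- The *pair* $\{\ell,\ell'\}$, for $a-j<\ell<\ell'\le\ell+a$: send 0 up to position $\ell$, and then send 1. If this 1 is received as 0, send 0 at positions $\ell+2,\dots,\ell'$, and then send 1.

The pair $\{\ell,\ell+1\}$ repeats an overruled symbol, as in the scheme of [12].

**Lemma 1.**

1. A message that plays an available move can produce exactly the exits in that move. It arrives at each with type 1, except that it arrives at the second exit of a pair $\{\ell,\ell+1\}$ with type 2.
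2. Let a message of type $j$ follow any strategy for $n$ further epochs. Either the current run can last through all these epochs, or the message can produce every exit of some available move within these epochs, with the types given in part 1.

*Proof:* Rule (b) never applies during a move, since its exits are at most $m$. The first 1 follows $\ell+j-1$ zeros, so it triggers rule (a) exactly when $\ell>a-j$. The second 1 of a pair follows either a 1 or at most $a-1$ zeros, so it is noiseless. Zeros between the two 1's occur only if $a\ge2$, and then they are noiseless too. The types can be read from the inputs. This proves part 1.

For part 2, suppose that the run cannot last, and let $\ell'\le n$ be the greatest length it can reach. At position $\ell'+1$ the input must be 1 and neither rule may apply. Hence $\ell'\le m$. If all inputs at positions $1,\dots,\ell'$ are 0, then $\ell'+j-1<a$, and we obtain the single $\{\ell'\}$.

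Otherwise, let $\ell+1\le\ell'$ be the last of these positions with input 1. The output 0 was possible there and $\ell\le m$, so rule (a) applied. Thus $\ell>a-j$, and exit $\ell$ is possible with type 1. Rule (a) does not apply at position $\ell'+1$, so $\ell'-\ell-1<a$. We obtain the pair $\{\ell,\ell'\}$ with the stated types. ∎

A *population* is a vector $\mathbf u=(u_1,u_2)\ge0$. A *flow* for $\mathbf u$ distributes the mass $u_j$ among the moves available to type $j$, for $j=1,2$. Each move delivers its whole mass to each of its exits, with the type given by Lemma 1. Thus every exit receives a population.

The next lemma adapts Shannon's method [1] of shrinking the list of consistent messages.

**Lemma 2.** Let $a\ge2$, $3\le m<\infty$ and $0<z<1$. Let $\mathcal U$ be a finite set of populations containing $(1,0)$. Let $\overline{\mathcal U}$ consist of the populations bounded above by a convex combination of members of $\mathcal U$. If every member of $\mathcal U$ has a flow in which each exit $\ell$ receives a member of $z^\ell\overline{\mathcal U}$, then $C_{\rm fb}\ge-\log z$.

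*Proof:* By mixing flows and reducing masses, we can fix such a flow for every member of $\overline{\mathcal U}$. Label each finite sequence $e$ of exits by a population $\mathbf u(e)\in\overline{\mathcal U}$ as follows. The empty sequence has label $(1,0)$. The label of $(e,\ell)$ is $z^{-\ell}$ times the population received by exit $\ell$ in the flow for $\mathbf u(e)$.

Take $\lfloor z^{-n}\rfloor$ messages, all of which send 0 first. Independently for each message, each $e$, and each type $j$ with $u_j(e)>0$, choose a move with probability proportional to its type-$j$ mass in the flow for $\mathbf u(e)$. Write $|e|$ for the sum of the exits in $e$. By induction, a given message is consistent with $e$ and has type $j$ there with probability $z^{|e|}u_j(e)$.

Stop as soon as $|e|\ge n$. There are at most $m2^n$ stopping sequences. Let $D$ bound $u_1+u_2$ on $\overline{\mathcal U}$. The probability that some stopping sequence is consistent with $n$ or more messages is at most $m2^nD^n/n!$, which tends to zero. Fix a choice of moves for which this does not happen.

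Both ends now know a list of fewer than $n$ messages that contains the true one. Two more runs halve the list. In the first, every message plays $\{1\}$, except that type 2 plays $\{1,3\}$ if $a=2$. All survivors then have type 1. In the second, half of them play $\{1\}$. The others play $\{2\}$ if $a\ge3$, and $\{2,3\}$ if $a=2$. The message is therefore identified within $n+O(\log n)$ epochs, and we pad to a fixed length. ∎

The converse uses the dual notion. A *price* is a vector $\mathbf p=(p_1,p_2)\ge0$. Suppose that each exit $\ell$ is given a price $\mathbf p_\ell$. At each of its exits, a move pays the entry of $\mathbf p_\ell$ indexed by its arrival type. We call $(\mathbf p_\ell)$ a *cover* of $\mathbf p$ if every move available to type $j$ pays at least $p_j$ in total, for $j=1,2$. Put $\mathbf F\triangleq(1,1)$.

**Lemma 3.** Let $0<z\le1$. Let $\mathcal P$ be a finite set of nonzero, pairwise nonproportional prices containing $\mathbf F$. Give each $\mathbf p\in\mathcal P$ a value $v(\mathbf p)>0$, and put $v(s\mathbf p)=sv(\mathbf p)$ for $s\ge0$. Suppose that every $\mathbf p\in\mathcal P$ has a cover by multiples of members of $\mathcal P$ whose *cost* $\sum_\ell z^\ell v(\mathbf p_\ell)$ is at most $v(\mathbf p)$. Then $C_{\rm fb}\le-\log z$.

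*Proof:* Let $\mu_n(\mathbf p)$ be the maximum of $p_1n_1+p_2n_2$ such that $n_1$ messages of type 1 and $n_2$ of type 2 at a common boundary can be distinguished in $n$ further epochs. At most one of these messages allows the current run to last to the end. Applying Lemma 1 to the others gives
$$\mu_n(\mathbf p)\le\max(p_1,p_2)+\sum_{\ell\le\min(m,n)}\mu_{n-\ell}(\mathbf p_\ell).$$
Choose $D$ with $\max(p_1,p_2)\le Dv(\mathbf p)$ on $\mathcal P$. Induction gives $\mu_n(\mathbf p)\le D(n+1)v(\mathbf p)z^{-n}$. Finally, $N_{n+1}\le2\mu_n(\mathbf F)$. ∎

### A. The $K_1\le2$ and $2\le K_2\le K_1+1$ cases

**Theorem 1.** Let $K_1=1$ or $2\le K_2\le K_1+1$, and put $d=\min(m,a-1)$. If $d\le1$, then $C_{\rm fb}=C=0$. Otherwise $C_{\rm fb}=C=-\log z$, where $z\in(0,1)$ solves $\sum_{\ell=1}^dz^\ell=1$.

*Proof:* Words whose runs have length at most $d$ pass through the channel unchanged, and they achieve the stated rate. Since $m\le a$, every move contains an exit $\ell\le d$. Apply Lemma 3 with price $\mathbf F$ at these exits and zero elsewhere, taking $z=1$ if $d\le1$. ∎

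**Theorem 2.** Let $K_1=2$. If $m\le3$, then $C_{\rm fb}=0$. Otherwise $C_{\rm fb}=-\log z$, where $z\in(0,1)$ solves $\sum_{1\le i\le m/2}z^{2i}=1$. In particular, $C_{\rm fb}(M_{2,1})=1/2$.

*Proof:* The moves are the pairs $\{\ell,\ell+1\}$. Take as messages the compositions of $n$ into parts at most $m/2$, and send a part $i$ by playing $\{2i-1,2i\}$. The exit reveals $i$, and at most $2n+1$ epochs are used. This achieves the stated rate. For the converse, apply Lemma 3 with price $\mathbf F$ at even exits and zero at odd exits, taking $z=1$ if $m\le3$. ∎

### B. The $K_1\ge4$ case

In view of Theorem 1, we assume $3\le a<m\le\infty$. For $0<z<1$, define
$$S_{i,j}\triangleq\sum_{\ell=i}^{\min(j,m)}z^\ell,\qquad h\triangleq S_{1,a-2}+\tfrac12S_{a-1,m}.$$
For $b\in\{a-1,a\}$, define
$$G_b\triangleq S_{1,b-1}+S_{b+2,a+b}+\begin{cases}z^{b+1}\kappa,&m\le a+b,\\ z^{b+1}h+\frac12S_{a+b+1,m},&m>a+b,\end{cases}\tag{1}$$
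where $\kappa$ is determined by $\kappa=G_{a-1}$. This is an explicit formula if $m\ge2a$. If $m<2a$, it means $\kappa=(S_{1,a-2}+S_{a+1,m})/(1-z^a)$. Finally, let
$$g\triangleq\begin{cases}G_a-\frac12(1-\kappa)z^m,&m=2a+2,\\ G_a,&\text{otherwise.}\end{cases}$$
The function $g$ is a power series in $z$ with nonnegative coefficients that begins with $z+z^2$. Hence $g=1$ has exactly one root in $(0,1)$.

**Theorem 3 (zero-error feedback capacity for $K_1\ge4$).** Let $K_1\ge4$, and let $K_2=1$ or $K_2\ge K_1+2$. Then
$$C_{\rm fb}(M_{K_1,K_2})=-\log z,$$
where $z\in(0,1)$ is the root of $g=1$.

The proof needs two lemmas, in which all quantities are evaluated at this root.

**Lemma 4.**

1. If $m<2a$, then $z\kappa+\sum_{i=2}^{m-a+1}z^i\le1$.
2. If $m\ge2a$, then $0.5<z<0.55$, $\kappa\le h\le1$, and $\Lambda\triangleq zh+\sum_{i=2}^az^i<1$. If also $a=3$, then $z>0.54$ and $h<0.89$.

*Proof:* Put $R=1-S_{1,a-1}>0$. Then
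$$\sum_{i=2}^az^i=z(1-R),\qquad zS_{1,a-2}=1-R-z.\tag{2}$$

Let $m<2a$. Comparing $zG_{a-1}$ with $G_a$ gives $z\kappa=1-z+z^{m+1}$. If $m\le2a-2$, the expression in part 1 is at most $1-z+\sum_{i=2}^az^i\le1$. If $m=2a-1$, it equals $1+z(z^m-R)$, and $R\ge z^m$ by (1). This proves part 1.

Let $m\ge2a$. For every $z\in(0,1)$ we have
$$h\le S_{1,a-2}+\frac{z^{a-1}}{2(1-z)}.\tag{3}$$
We locate the root by evaluating $g$ at three points.

- At $z=0.5$ we have $h,\kappa\le1$, so $g<1$.
- At $z=0.55$ we have $g\ge z+z^2+z^3>1$ if $a\ge4$. If $a=3$, then $h>0.86$ and $\kappa>0.83$, so $g\ge z+z^2+0.83z^4+z^5+z^6>1$.
- At $z=0.54$ with $a=3$, we have $h,\kappa<0.86$ by (3) and (1), so $g<0.995$.

This gives the bounds on $z$, and (3) gives $h<0.89$ for $a=3$.

Since $h,\kappa\ge S_{1,a-2}$, we have $R\ge z^a(zS_{1,a-2}+z^2+z^3)$. Hence $R\ge0.75z^a$ if $a\ge4$, and $R\ge0.74z^a$ if $a=3$. In both cases
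$$(1+z)R>1.12z^a>\frac{z^a}{2(1-z)}.$$
By (2) and (3), $\Lambda\le1-(1+z)R+z^a/(2(1-z))<1$. Also $h\le1-R+0.12z^{a-1}\le1$. Finally, $\Lambda\le\frac12(1+\Lambda)\le\frac12\sum_{i=0}^az^i$, so
$$\kappa=S_{1,a-2}+z^{a-1}\Lambda+\tfrac12S_{2a,m}\le h.\qquad∎$$

Put $\tau=1-z^{a-1}\ge1-z^2$. Call exit $\ell$ *full* if it receives total mass $z^\ell$, of which at most $\tau z^\ell$ has type 2. An *$\alpha$-filling* of the exits $c,\dots,c+k-1$ puts masses on pairs of these exits at distance at most 3, so that exit $c$ receives $\alpha z^c$ and all the others are full. By scaling, its existence does not depend on $c$. For fixed $k$, the possible values of $\alpha$ form an interval.

**Lemma 5.** Let $m\ge2a$.

1. For each $k\ge3$ there is an $\alpha_k$-filling with $z^2\le\alpha_k\le1-z$.
2. For $k=5$ and $k\ge7$ there is an $\alpha$-filling whenever $1-z\le\alpha\le\max(1-z^2,\,1-z+z^2\kappa)$. For $k=6$ there is a $(1-z)$-filling.

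*Proof:* Number the exits from $c=0$. For $k=3$, put the masses
$$\tfrac12(1-z^2),\qquad\tfrac12(1-z)^2,\qquad\tfrac12(z^2+2z-1)$$
on $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$, respectively. This gives $\alpha_3=1-z$. The type-2 limits hold because $z\ge\frac12$ and $(1-z)^2\ge2z^4$.

Given an $\alpha_k$-filling of $1,\dots,k$, add mass $z(1-\alpha_k)\le\tau z$ on $\{0,1\}$. This gives $\alpha_{k+1}=z(1-\alpha_k)\in[z^2,z-z^3]\subseteq[z^2,1-z]$ and proves part 1.

Let $k=5$ or $k\ge7$. Fill $4,\dots,k-1$ by part 1, doing nothing if $k=5$. Exit 4 then lacks $\sigma z^4$ for some $\sigma\in[z,1]$. Let $\varepsilon=z^2$ if $a=3$, and $\varepsilon=z^3$ if $a\ge4$. Put $\eta=\varepsilon z-\sigma z^4\in[0,z^3]$ and add the following masses.

| pair | $\{0,1\}$ | $\{0,2\}$ | $\{0,3\}$ | $\{1,3\}$ | $\{1,4\}$ |
|---|---|---|---|---|---|
| mass | $(1-\varepsilon)z$ | $z^2$ | $z^3-\eta$ | $\eta$ | $\sigma z^4$ |

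Since $1-\varepsilon\le\tau$, this is a filling, and it has $\alpha\ge z+z^2+z^3-2\varepsilon z+z^5$. By Lemma 4, this number exceeds $0.72$ if $a=3$ and $0.78$ if $a\ge4$. The maximum in part 2 is below $0.72$ and $0.76$, respectively. Mixing with the filling of part 1 gives the required range.

For $k=6$, fill $0,1,2$ and $3,4,5$ separately, and add $z^4$ on $\{0,3\}$. This gives $\alpha=1-z+z^4$, and we again mix with part 1. ∎

*Proof of Theorem 3:* We first prove achievability. We may assume $m<\infty$, because $C_{\rm fb}$ is nondecreasing in $m$ and the roots converge to the root for $m=\infty$.

We construct a flow for $(1,0)$ using $b=a$, and a flow for $(0,\kappa)$ using $b=a-1$. When $m=2a+1$ the second population is not needed, and we omit it. Begin by placing

- mass $z^\ell$ on $\{\ell\}$ for $\ell<b$;
- mass $z^\ell$ on $\{b,\ell\}$ for $b+2\le\ell\le\min(m,a+b)$.

If $m\le a+b$, add $z^{b+1}\kappa$ on $\{b,b+1\}$. Exit $b+1$ then receives $z^{b+1}(0,\kappa)$, and the total mass is $G_b$.

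If $m>a+b$, put $c=a+b+1$ and treat the $k=m-c+1$ exits $c,\dots,m$ as follows.

- If $k=1$, do nothing, and set $\sigma=1$.
- If $k=2$, put $z^m\kappa$ on $\{c,m\}$, and set $\sigma=1-z\kappa$. Exit $m$ receives $z^m(0,\kappa)$. This case occurs only for $b=a$ and $m=2a+2$.
- If $k\ge3$, use the $\alpha_k$-filling, and set $\sigma=1-\alpha_k\ge z$.

In each case exit $c$ lacks $\sigma z^c$. Define the population
$$\mathbf w\triangleq\big(\sigma z^a,\ h-\tfrac12\sigma z^a\big).$$
Add $\sigma z^c$ on $\{b+1,c\}$ and $z^{b+1}w_2$ on $\{b,b+1\}$. Now exit $c$ is full, and exit $b+1$ receives $z^{b+1}\mathbf w$. If $k\ne2$, the mass added to the initial placement is
$$\tfrac12(S_{c,m}-\sigma z^c)+\sigma z^c+z^{b+1}w_2=z^{b+1}h+\tfrac12S_{c,m}.$$
If $k=2$, it is smaller by $\frac12(1-\kappa)z^m$.

Thus the total mass is always $g=1$ for $b=a$, and $\kappa$ for $b=a-1$, as required. By Lemma 4, exit $b$ receives at most $z^b$, all of type 1.

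Next we give a flow for each $\mathbf w$ that has appeared. Its type-1 mass plays $\{a-1\}$. Its type-2 mass is spread over the singles $\{\ell\}$, $\ell\le a-2$, with masses $z^\ell$, and over a $(1-\sigma z)$-filling of $a-1,\dots,m$. This filling involves $m-a+2\ge5$ exits. There are six only for $(a,m)=(3,7)$ and $(4,8)$, where $\sigma=1$. Hence it exists by Lemma 5. Every exit is full, and the type-2 mass used is $S_{1,a-2}+\frac12(S_{a-1,m}-\sigma z^a)=w_2$.

Finally, every move available to type 1 other than $\{a-1\}$ is available to type 2. The flow for $(1,0)$ therefore also serves $(1-\tau,\tau)$. A full exit $\ell$ receives $z^\ell$ times a convex combination of these two populations. Lemma 2 now applies and gives $C_{\rm fb}\ge-\log z$.

We next prove the converse. Give the prices $\mathbf F$, $\mathbf H=(\frac12,1)$ and $\mathbf T=(0,1)$ the values $1$, $h$ and $\kappa$. Cover $\mathbf H$ by $\mathbf F$ at exits $\ell\le a-2$ and by $\frac12\mathbf F$ elsewhere. Every pair pays 1, and so does every single except $\{a-1\}$. That single pays $\frac12$ and is available only to type 1. The cost is $h$.

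For $b\in\{a-1,a\}$, consider the following prices.

| exit | $\ell<b$ | $b$ | $b+1$ | $b+2,\dots,a+b$ | $\ell>a+b$ |
|---|---|---|---|---|---|
| price | $\mathbf F$ | $0$ | $\mathbf T$ if $m\le a+b$, otherwise $\mathbf H$ | $\mathbf F$ | $\frac12\mathbf F$ |

A move containing an exit of price $\mathbf F$ pays at least 1. The remaining pairs are $\{b,b+1\}$, $\{b+1,a+b+1\}$, and those with both exits beyond $a+b$. Each pays exactly 1. If $b=a$ and $m=2a+2$, we lower the price of exit $m$ to $\frac12\mathbf T$. This is allowed because the only remaining pair containing $m$ is $\{m-1,m\}$, which arrives there with type 2.

For $b=a$ we obtain a cover of $\mathbf F$ of cost $g=1$. For $b=a-1$ we obtain a cover of $\mathbf T$ of cost $\kappa$. Lemma 3 completes the proof. ∎

For $K_1\ge4$, the theorem of Ahlswede, Cai and Zhang [4] gives $C(M_{K_1,1})=\log\lambda$, where $\lambda>1$ solves $\lambda^a=\lambda^{a-1}+\dots+1$. We can now measure the gain from feedback.

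**Corollary 1 (the enlightened dictator channel).** For $K_1\ge4$, $C_{\rm fb}(M_{K_1,1})=-\log z$, where $z$ is the unique root in $(0,1)$ of
$$f(z)=1-2z+z^a-2z^{a+2}+\tfrac12z^{2a}(1+z).$$
The gain $C_{\rm fb}-C$ is positive, and it is asymptotic to $(3\log e)\,8^{-K_1}$ as $K_1\to\infty$.

*Proof:* Summing the geometric series gives $f=(1-z)(1-g)$. Moreover,
$$f(z)=(1-2z+z^{a+1})(1+z^a+z^{a+1})+\tfrac12z^{2a}(1+z)(1-2z).$$
The number $z_0=1/\lambda$ satisfies $1-2z_0+z_0^{a+1}=0$. Hence $f(z_0)=-\frac12z_0^{3a+1}(1+z_0)<0$, and so $\frac12<z<z_0$. As $a\to\infty$, we have $z_0=\frac12+O(2^{-a})$, and $f'\to-2$ uniformly on $[0.5,0.55]$. Thus $z_0-z\sim\frac3{16}8^{-a}$, which gives the claim. ∎

For example, feedback raises the capacity from $0.8791$ to $0.8818$ for $K_1=4$, and from $0.9468$ to $0.9470$ for $K_1=5$. The next theorem extends the comparison to all $K_2$ and to list decoding.

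**Theorem 4 (when feedback helps).** Let $K_1\ge4$. If $2\le K_2\le K_1+1$, then $C=C_{\rm fb}$. For every other $K_2$,
$$C\le C_{\rm list}<C_{\rm fb}.$$

*Proof:* The first assertion is part of Theorem 1. For the second, we find a small set of words that contains a possible output of every input.

Read an output word with a counter $r\in\{0,\dots,a\}$, which equals 1 after the first symbol. A repeated symbol increases $r$ by 1 modulo $a+1$. A changed symbol sets $r$ to 2 if $r=0$, sets it to 1 if $0<r<a$, and is forbidden if $r=a$. A run has *class* $j$ if $r=j$ after its first symbol. Call a word *admissible* if it has no forbidden change, its runs of class 1 have length at most $m$, and its runs of class 2 have length at most $m-1$.

Call an input *safe* if no output allowed by rule (a) alone has a run longer than $m$. We claim that every safe input has an admissible output.

Append an arbitrary symbol to the input. Whenever rule (a) applies at epoch $t$, choose $y_t\ne x_t$ exactly if the counter before that epoch has $r=a$, or if it has $r=0$ and $x_{t+1}=x_t$. This choice looks one input ahead, which is possible because there is no feedback. Let $q$ be the current input run length. By induction, one of the following situations holds after each epoch $t$.

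| situation | description | next situation |
|---|---|---|
| 1 | $y_t=x_t$, $1\le r\le q$ | 1 if $r<a$; 2 or 3 if $r=a$ |
| 2 | $y_t=x_t$, $r=0$, $q\ge a$ | 1 if the input repeats; otherwise 4 or 5 |
| 3 | $y_t\ne x_t$, $r=0$, $q=1$ | 1 |
| 4 | $y_t\ne x_t=x_{t+1}$, $r=q=1$ | 1 |
| 5 | $y_t=x_t\ne x_{t+1}$, $r=2$, $q=1$ | 1 |

Since $a\ge3$, only situation 1 allows $r=a$. There $q\ge a$, so our choice repeats the output. Thus no forbidden change occurs.

Safety bounds every run by $m$. A run of class 2 begins either on entering situation 5, in which case it has length 1, or on leaving situation 3. In the latter case the preceding symbol is an error. Correcting it gives another output allowed by rule (a), in which this run is longer. Hence the run has length at most $m-1$, and the claim follows.

If an input is not safe, let $k$ be the length of its longest safe prefix. Rule (a) then allows $m+1$ equal outputs at epochs $k-m+1,\dots,k+1$. The choices it allows at different epochs are independent, so the first $k-m$ outputs can be taken admissible. Rule (b) lets the constant block continue to the end.

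Let $\mathcal Y_n$ be the set of words of length $n$ that consist of an admissible word followed by a constant word, either possibly empty. Every input has an output in $\mathcal Y_n$. A code with list size $L$ therefore has at most $L|\mathcal Y_n|$ codewords.

It remains to count admissible words. Let $B_{jj'}(z)$ be the sum of $z^\ell$ over the permitted lengths $\ell$ of a run of class $j$ followed by a run of class $j'$. Put $b=a+1-j$. Modulo $a+1$, lengths $\ell\equiv b$ are forbidden, lengths $\ell\equiv b+1$ lead to class 2, and all others lead to class 1. At the root $z$ of Theorem 3,
$$B_{j1}+\kappa B_{j2}\le S_{1,b-1}+\sum_\beta X_\beta,\qquad X_\beta\triangleq\kappa S_{\beta+1,\beta+1}+S_{\beta+2,\beta+a},\tag{4}$$
where $\beta$ ranges over $b,\,b+(a+1),\,b+2(a+1),\dots$ up to $m$.

If $m<2a$, the right side of (4) is $G_b$. For $j=2$ the inequality is strict, because length $m$ is excluded.

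If $m\ge2a$, then $\kappa\le h$ shows that $X_b$ is at most the contribution of exits $b,\dots,b+a$ to the cost of the cover for $b$ in Theorem 3. For $\beta>b$, Lemma 4 gives $X_\beta\le\Lambda z^\beta<z^\beta$. Hence $X_\beta<\frac12(z^\beta+X_\beta)$, which is at most the contribution of exits $\beta,\dots,\beta+a$ to that cost. This also holds for the lowered price when $m=2a+2$. For $j=2$, the term $\beta=2a$ is present, so the comparison is strict.

In both cases $B\,(1,\kappa)^{\mathsf T}\le(1,\kappa)^{\mathsf T}$, strictly in the second entry. Since $B$ is irreducible, its spectral radius is below 1. This remains true at some $z'\in(z,1)$, so the generating function of admissible words converges at $z'$. Hence $|\mathcal Y_n|=O(z'^{-n})$, and $C_{\rm list}\le-\log z'<C_{\rm fb}$. ∎

### C. The $K_1=3$ case

Here $a=2$. The only single is $\{1\}$, and it is available only to type 1. Pairs join exits at distance 1 or 2, and pairs containing exit 1 are available only to type 2. Lemma 5 no longer applies, and we use patterns of period four instead.

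Let $P_i$ be the sum of $z^\ell$ over $\ell=i,i+4,i+8,\dots$ with $\ell\le m$. Define
$$\begin{aligned}v_1&=P_1+P_2+P_3+P_4,\\ v_2&=2P_1+P_2+v_1P_3+2P_4,\\ v_3&=2P_1+v_2P_2+3P_3+3P_4.\end{aligned}$$

**Theorem 5 (zero-error feedback capacity for $K_1=3$).** Let $K_2=1$ or $K_2\ge30$. Then $C_{\rm fb}(M_{3,K_2})=-\log z$, where $z$ is the unique root in $(0,1)$ of
$$5z+v_3z^3+5z^4+3P_5+2P_6+v_2P_7+3P_8=5.\tag{5}$$
In particular, $C_{\rm fb}(M_{3,1})\approx0.73045$.

*Proof:* For $m\ge28$ and $z\le0.60272$, each $P_i$ is within $5\cdot10^{-7}$ of $z^i/(1-z^4)$. The left side of (5) is increasing. It is below $4.9999$ at $z=0.60271$ and above $5.00005$ at $z=0.60272$, so the root lies between these points.

We first prove achievability, for which we may again assume $m<\infty$. In this proof, *full* is defined with $\tau=0.48$.

*Step 1: a periodic pattern.* Let $c\in\{1,2,6\}$, and let $\mathbf u$ satisfy $0.37\le u_1\le0.56$ and $0\le u_2\le0.6$. Call the exits $c+1,c+5,\dots$ *marked*. We put masses on pairs within $c,\dots,m$ so that each marked exit $\ell$ receives $z^\ell\mathbf u$ and all other exits beyond $c$ are full.

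For each marked $\ell$, put $z^\ell u_2$ on $\{\ell-1,\ell\}$. If $\ell+2\le m$, also put $z^{\ell+2}$ on $\{\ell,\ell+2\}$ and $z^\ell(u_1-z^2)$ on $\{\ell,\ell+1\}$. If $\ell+2>m$, instead put $z^\ell u_1$ on $\{\ell-2,\ell\}$, and transfer the same amount from $\{\ell-4,\ell-2\}$ to $\{\ell-4,\ell-3\}$. This settles all exits with $\ell-c$ odd.

An exit with $\ell-c$ even has so far received at most
$$z^\ell\max\big(zu_2,\ (u_1-z^2+z^4u_1)/z\big)\le0.45z^\ell.$$
Its shortfall $d_\ell$ thus lies in $[0.55z^\ell,z^\ell]$, so $d_c>d_{c+2}>\cdots$. For each such $\ell\le m-2$, put the nonnegative mass $d_{\ell+2}-d_{\ell+4}+\cdots$ on $\{\ell,\ell+2\}$. This makes $c+2,c+4,\dots$ full and leaves a shortfall $\delta_c(\mathbf u)\ge0$ at exit $c$.

Apart from the pairs $\{\ell-1,\ell\}$ with $\ell$ marked, each pair used has exactly one exit congruent to $c+2$ or $c+3$ modulo 4. Hence the total mass of the pattern is $u_2P_{c+1}+P_{c+2}+P_{c+3}$. Counting the mass received by the other exits gives
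$$\delta_c(\mathbf u)=P_c-P_{c+2}-P_{c+3}-(u_2-u_1)P_{c+1}.\tag{6}$$

*Step 2: the populations.* For $\xi\in[0.44,0.48]$, let $\mathbf u^{(0)}=(1-\xi,\xi)$ and
$$\begin{aligned}\mathbf u^{(i+1)}&=\big(z-\delta_2(\mathbf u^{(i)}),\ P_2+u^{(i)}_1P_3\big),\qquad i=0,1,\\ \mathbf u^{(3)}&=\big(\delta_1(\mathbf u^{(2)}),\ u^{(2)}_2P_2+P_3+P_4\big).\end{aligned}$$
Substituting (6) and $P_1=z+P_5$ gives
$$u^{(1)}_1+2u^{(1)}_2=v_1,\qquad2u^{(2)}_1+3u^{(2)}_2=v_2,\qquad2u^{(3)}_1+5u^{(3)}_2=v_3.\tag{7}$$

The quantities below are affine in $\xi$. Direct evaluation gives their endpoint values to within $0.001$, for all $m\ge28$ and all $z\in[0.60271,0.60272]$.

| quantity | $\xi=0.44$ | $\xi=0.48$ |
|---|---|---|
| $\mathbf u^{(1)}$ | $(0.398,\,0.560)$ | $(0.418,\,0.550)$ |
| $\mathbf u^{(2)}$ | $(0.469,\,0.519)$ | $(0.461,\,0.524)$ |
| $\mathbf u^{(3)}$ | $(0.269,\,0.621)$ | $(0.264,\,0.623)$ |
| $\delta_2(\mathbf u^{(0)})/z^2$ | $0.565$ | $0.509$ |
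| $\delta_2(\mathbf u^{(1)})/z^2$ | $0.369$ | $0.390$ |
| $\delta_6(\mathbf u^{(2)})/z^6$ | $0.447$ | $0.438$ |
| $\big(z^3u^{(3)}_1+\delta_6(\mathbf u^{(2)})\big)/z^5$ | $1.010$ | $0.990$ |

Thus Step 1 applies to $\mathbf u^{(0)}$, $\mathbf u^{(1)}$ and $\mathbf u^{(2)}$. By the last row, we can fix $\xi$ so that
$$z^3u^{(3)}_1+\delta_6(\mathbf u^{(2)})=z^5.\tag{8}$$

*Step 3: the flows.* In the flows for $\mathbf u^{(1)}$, $\mathbf u^{(2)}$ and $\mathbf u^{(3)}$, all type-1 mass plays $\{1\}$. For $\mathbf u^{(3)}$, type 2 uses the pattern with $c=1$ and $\mathbf u=\mathbf u^{(2)}$. For $\mathbf u^{(i+1)}$, $i=0,1$, type 2 uses the pattern with $c=2$ and $\mathbf u=\mathbf u^{(i)}$, together with mass $\delta_2(\mathbf u^{(i)})$ on $\{1,2\}$. The totals are correct by Step 1.

All unmarked exits are full, except that for $i=0$ exit 2 has too much of type 2. In that case remove $0.09z^2$ from each of $\{1,2\}$ and $\{3,4\}$, and add it to each of $\{1,3\}$ and $\{2,4\}$. This is possible because $\{3,4\}$ carries $z^3(1-\xi-z^2)>0.094z^2$. The only effect is to convert type 2 into type 1 at exits 2 and 4, and both are now full.

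For $(1,0)$, use the pattern with $c=6$ and $\mathbf u=\mathbf u^{(2)}$, together with the following masses.

| move | $\{1\}$ | $\{2,3\}$ | $\{2,4\}$ | $\{3,5\}$ | $\{5,6\}$ |
|---|---|---|---|---|---|
| mass | $z$ | $z^3u^{(3)}_2$ | $z^4$ | $z^3u^{(3)}_1$ | $\delta_6(\mathbf u^{(2)})$ |

Exits 1, 4, 5 and 6 are full, and exit 3 receives $z^3\mathbf u^{(3)}$. Exit 2 receives less than $0.27<z^2$, all of type 1. The total mass is
$$W=z+z^4+z^3\big(u^{(3)}_1+u^{(3)}_2\big)+P_6+u^{(2)}_1P_7.$$
By (6) and (8), $z^3u^{(3)}_1=P_5+P_8-P_6+(u^{(2)}_2-u^{(2)}_1)P_7$. Substitute this for three of the five copies of $z^3u^{(3)}_1$ in $5W$, and use (7). The result is the left side of (5), so $W=1$.

For $(0.52,0.48)$, take the same flow and give all its pairs to type 2. Then move mass $z-0.52<0.083$ from $\{1\}$ to $\{1,2\}$. Only exit 2 is affected. It receives less than $0.353<z^2$ in total, and less than $0.48z^2$ of type 2.

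Since $\mathbf u^{(0)}$ is a convex combination of $(1,0)$ and $(0.52,0.48)$, Lemma 2 applies to these two populations together with $\mathbf u^{(1)},\mathbf u^{(2)},\mathbf u^{(3)}$. Hence $C_{\rm fb}\ge-\log z$.

We next prove the converse. Give $\mathbf F$, $(1,2)$, $(2,3)$ and $(2,5)$ the values $1$, $v_1$, $v_2$ and $v_3$. Use the following covers, where a bracketed block repeats up to exit $m$.

| price | prices at exits $1,2,3,\dots$ | cost |
|---|---|---|
| $(1,2)$ | $[\mathbf F]$ | $v_1$ |
| $(2,3)$ | $[2\mathbf F,\ \mathbf F,\ (1,2),\ 2\mathbf F]$ | $v_2$ |
| $(2,5)$ | $[2\mathbf F,\ (2,3),\ 3\mathbf F,\ 3\mathbf F]$ | $v_3$ |
| $5\mathbf F$ | $5\mathbf F,\ 0,\ (2,5),\ 5\mathbf F,\ [3\mathbf F,\ 2\mathbf F,\ (2,3),\ 3\mathbf F]$ | $5$, by (5) |

In the row for $(p_1,p_2)$, the single $\{1\}$ pays $p_1$, and every pair pays at least $p_2\ge p_1$. Lemma 3 gives $C_{\rm fb}\le-\log z$. ∎

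## IV. Conclusion

We determined the fixed-length zero-error feedback capacity of all but 25 semantic channels, including every enlightened dictator channel. For $K_1\ge4$, feedback helps exactly when $K_2=1$ or $K_2\ge K_1+2$, and it then outperforms list decoding with lists of subexponential size.

The channels $M_{3,K_2}$ with $5\le K_2\le29$ remain open. The converse in Theorem 5 still holds for them, but we have not shown it to be tight. We have also not carried out the comparison of Theorem 4 for $K_1\in\{2,3\}$.
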